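# The Exact Worst-Case $V_\alpha$ Correlation of Gibbs Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Momeni Hamaneh, Mojahedian and Yassaee (2026) bound generalization error by a correlation measure $V_\alpha$. For Gibbs posteriors they control $V_2$ through adaptive density stability (ADS), at a cost exponential in the inverse temperature $\beta$. We determine how far this estimate can be improved. For every sample size $n$ and every $\beta$, the worst case over all priors, data distributions and losses in $[0,M]$ is
$$\sup V_2(S;W)=\sqrt{\cosh^{2n}\!\big(\beta M/(2n)\big)-1}.$$
We also find the exact worst-case Sibson information of every order $\alpha>1$. The lower bounds come from a product construction. The upper bounds come from a tensorization argument that absorbs each new sample into the prior. The method also gives exact values for convex Lipschitz losses and the sharp leading constant for subgaussian losses. As a consequence, for losses in $[0,1]$, one Gibbs draw has generalization gap at most $\beta/(4n)+\sqrt{\log(1/\delta)/(2n)}$ with probability $1-\delta$, and both constants are optimal. Finally, we show that no argument using only the ADS parameter can recover our bound on $V_2$.

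## 1 Introduction

Information-theoretic generalization bounds are useful only when their dependence term can be controlled for an actual algorithm. The standard test case is the Gibbs posterior, which samples a hypothesis $W$ with density proportional to $\pi(w)e^{-\beta L_S(w)}$.

Momeni Hamaneh et al. (2026), henceforth MMY, measure dependence by the correlation $V_\alpha(S;W)$. For a Gibbs posterior with losses in $[0,M]$, their Theorem 4 and Example 5.1 give
$$V_2(S;W)\le \sqrt{n/2}\;\big(e^{2\beta M/n}-1\big)\,e^{2\beta M}.\tag{1}$$
The resulting generalization bound is vacuous once $\beta M$ exceeds about $\frac12\log n$. MMY point out this rapid growth. It could be caused by the algorithm, by the measure $V_2$, or by the stability argument.

The obstacle to an exact answer is the partition function. Replacing one sample changes the unnormalized log-density by at most $\beta M/n$, and it can change the log-partition function by as much again. For an individual hypothesis the two effects can add. We show that, after integration over hypotheses, normalization adds nothing to the worst case.

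**Contributions.**

1. **A tensorization principle.** A one-sample inequality that holds uniformly over priors bounds the Sibson information of the $n$-sample Gibbs posterior (Theorem 1).
2. **Exact worst cases.** A matching construction determines the worst-case $V_2$ and Sibson information for bounded losses and for convex Lipschitz losses (Theorems 2 and 3). For subgaussian losses it determines the leading constant.
3. **Limits of the MMY bounds.** In the worst case, their variance bound is informative up to $\beta M\approx2\sqrt{n\log n}$ and no further (Corollary 1). Any estimate of $V_2$ through ADS already fails at $\beta M=\log n$ (Proposition 1).
4. **Optimal high-probability bounds.** We halve the temperature term in the PAC-Bayes bound of Lever et al. (2013), obtain it for a single draw, and show that it cannot be reduced again (Theorem 4).

## 2 Preliminaries and Related Work

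### 2.1 Learning Setup

The sample $S=(Z_1,\dots,Z_n)$ is i.i.d. from $\mu$. For a measurable loss $\ell$, write $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$ and $L_\mu(w)=\mathbb E\,\ell(w,Z)$. Densities are taken with respect to a fixed $\sigma$-finite measure $dw$, and $\rho(g)=\int g\rho\,dw$. Logarithms are natural.

Fix $\beta>0$, and put $\eta=\beta/n$ and $k_z(w)=e^{-\eta\ell(w,z)}$. The Gibbs posterior with prior $\pi$ is
$$p(w|S)\propto\pi(w)\prod_{i=1}^n k_{Z_i}(w).$$
A centered variable $X$ is $\sigma^2$-subgaussian if $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$.

### 2.2 Earlier Bounds for Gibbs Posteriors

In this subsection, losses lie in $[0,1]$.

**Generalization.** Xu and Raginsky (2017) bound the expected gap by $\beta/(2n)$. Aminian et al. (2021) express it exactly through the symmetrized KL information. Lever et al. (2013) bound the binary relative entropy between the posterior-averaged empirical and population risks by
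$$\frac1n\Big(\frac{\beta}{\sqrt{2n}}+\sqrt{\log\big(O(\sqrt n)/\delta\big)}\Big)^2\tag{2}$$
with probability $1-\delta$. Maurer (2024) proves the single-draw bound $\beta/n+O(\sqrt{\log(1/\delta)/n})$, in a framework that also covers non-additive energies and subgaussian losses.

**Privacy.** The Gibbs posterior is $(2\beta/n)$-differentially private (McSherry and Talwar, 2007). Privacy controls dependence on an i.i.d. sample by concentration at each fixed output (Dwork et al., 2015). This approach already improves (1), but for $\beta\ll n$ it loses a factor of four in the exponent (Remark 1). Gopi et al. (2022) give sharp privacy guarantees for convex Lipschitz losses.

**Ingredients from earlier work.** Our one-sample constant is the generalized Kantorovich constant. Its quadratic upper bound is the bounded-range estimate of Cesar and Rogers (2021). The extremal example resembles the subset mechanism of local privacy (Ye and Barg, 2018). The passage from Sibson information to tail bounds is due to Esposito et al. (2021). The new step is the passage from one sample to $n$ samples without loss.

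### 2.3 $V_\alpha$ and Sibson Information

Let $\|\cdot\|_\alpha$ be the $L_\alpha$ norm over $S$, and let $p(w)=\mathbb E\,p(w|S)$. For $\alpha>1$, define
$$V_\alpha=\int\|p(w|S)-p(w)\|_\alpha\,dw,\qquad N_\alpha=\int\|p(w|S)\|_\alpha\,dw,\qquad I_\alpha=\frac{\alpha}{\alpha-1}\log N_\alpha .$$
Here $V_\alpha$ is the measure of Mojahedian et al. (2019). The quantity $I_\alpha$ is Sibson's information, which is at least the mutual information $I(S;W)$. We will use
$$|V_\alpha-N_\alpha|\le1,\qquad V_2\le\sqrt{e^{I_2}-1}.\tag{3}$$
The first relation is the triangle inequality. For the second, put $u(w)=\|p(w|S)\|_2$. Cauchy–Schwarz gives
$$V_2=\int\sqrt{(u-p)(u+p)}\,dw\le\sqrt{(N_2-1)(N_2+1)}.$$

With $\alpha'=\alpha/(\alpha-1)$, Theorem 1 of MMY bounds the absolute expected gap by
$$B_\alpha=\sup_w\|L_S(w)-L_\mu(w)\|_{\alpha'}\;V_\alpha .$$

## 3 A Tensorization Principle

### 3.1 From one sample to $n$ samples

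Fix $\alpha>1$. Call a family $\mathcal P$ of probability densities *closed under tilting* if, for every $\rho\in\mathcal P$, each $t\in\{1,\alpha\}$ and $\mu$-almost every $z$, we have $\rho(k_z^t)<\infty$ and $\rho k_z^t/\rho(k_z^t)\in\mathcal P$.

**Theorem 1 (Tensorization).** *Let $\mathcal P$ be closed under tilting. Suppose that $b,c\ge0$ satisfy*
$$\mathbb E_Z\frac{k_Z(w)^\alpha}{\rho(k_Z)^\alpha}\le b+c\;\mathbb E_Z\frac{k_Z(w)^\alpha}{\rho(k_Z^\alpha)}\qquad\text{for all }\rho\in\mathcal P\text{ and all }w.\tag{4}$$
*Then the Gibbs posterior with any prior in $\mathcal P$ has $I_\alpha\le\frac n{\alpha-1}\log(b+c)$.*

In particular, (4) holds with $b=0$ whenever $\rho(k_z^\alpha)\le c\,\rho(k_z)^\alpha$ for all $\rho$ and $z$.

*Proof sketch.* The ratio on the right of (4) is itself a Gibbs update. Updates commute, so this one can be moved into the prior. We therefore induct on $n$ for all priors at once, applying Hölder's inequality first over the sample and then over hypotheses. Appendix A.1 gives the full proof.

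### 3.2 A matching construction

Let $\nu$ be a law on $\mathbb R$ with all exponential moments finite. The *product model of size $K$* has
$$\mu=\mathrm{Unif}\{1,\dots,K\},\qquad\mathcal W=(\operatorname{supp}\nu)^K,\qquad\pi=\nu^{\otimes K},\qquad\ell(w,z)=w_z .$$
When $\nu$ is supported on $\{0,1\}$, this is classification with the $0$–$1$ loss and a prior that labels points independently.

**Lemma 1.** *Let $X\sim\nu$ and $Y=e^{-\eta X}/\mathbb Ee^{-\eta X}$. In the product model,*
$$\liminf_{K\to\infty}I_\alpha\ge\frac n{\alpha-1}\log\mathbb EY^\alpha,\qquad\liminf_{K\to\infty}V_2\ge\sqrt{(\mathbb EY^2)^n-1}.$$

*Proof sketch.* The partition function is constant on samples without repetitions, so the likelihood ratio asymptotically factorizes. See Appendix A.2.

## 4 Exact Worst Cases

### 4.1 Bounded losses

Define
$$\kappa_\alpha(\varepsilon)=\max_{0\le\theta\le1}\frac{1-\theta+\theta e^{\alpha\varepsilon}}{(1-\theta+\theta e^{\varepsilon})^\alpha}.$$

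**Theorem 2 (Bounded losses).** *Let $n\ge1$, $\beta,M>0$ and $\alpha>1$. Over all hypothesis spaces, priors, data distributions and losses in $[0,M]$,*
$$\sup I_\alpha=\frac n{\alpha-1}\log\kappa_\alpha\Big(\frac{\beta M}n\Big)\le\frac{\alpha\beta^2M^2}{8n},\qquad\sup V_2=\sqrt{\cosh^{2n}\Big(\frac{\beta M}{2n}\Big)-1}.$$
*Both suprema are approached by finite problems with losses in $\{0,M\}$.*

The proof is in Appendix B.1. By (3), the theorem also determines $\sup V_\alpha$ to within an additive $1$ for every $\alpha>1$.

For $\beta M\ll\sqrt n$, the worst-case $V_2$ is asymptotic to $\beta M/(2\sqrt n)$. In this range, (1) is too large by a factor asymptotic to $2\sqrt2\,e^{2\beta M}$.

Letting $\alpha\downarrow1$ gives $I(S;W)\le\beta^2M^2/(8n)$. The Xu–Raginsky bound $M\sqrt{I(S;W)/(2n)}$ on the expected gap is therefore at most $\beta M^2/(4n)$.

The proof of the upper bounds uses independence of the samples, but not that they share a law. It thus applies to MMY's conditional quantity $V_2(U;W|\tilde S)$ for every fixed supersample.

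**Remark 1 (What privacy alone gives).** Among all $\varepsilon$-differentially private algorithms, the largest $I_\alpha$ is $\frac n{\alpha-1}\log\kappa_\alpha(\varepsilon)$ (Appendix B.1). Gibbs posteriors have privacy parameter $2\beta M/n$. Theorem 2 says that their worst-case Sibson information equals that of algorithms with half this parameter.

### 4.2 The usable range of temperatures

**Corollary 1.** *Fix $\alpha>1$ and $r>0$, and let $\beta=r\sqrt{n\log n}$. Over Gibbs posteriors with losses in $[0,1]$,*
$$\sup B_\alpha=n^{(\alpha-1)r^2/8-1/2+o(1)}.$$

The worst-case bound tends to zero for $r<2/\sqrt{\alpha-1}$ and diverges for $r>2/\sqrt{\alpha-1}$. The expected gap itself tends to zero whenever $\beta=o(n)$. Hence no fixed $\alpha>1$ covers the range in which the algorithm generalizes, however accurately $V_\alpha$ is computed. The proof is in Appendix B.2.

### 4.3 Unbounded losses

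In the next two settings, the posterior need not satisfy pure differential privacy with any finite parameter.

**Theorem 3 (Unbounded losses).** *Let $\alpha>1$.*

*(a) Consider all dimensions $d$, all data distributions, all $\lambda$-strongly log-concave priors on $\mathbb R^d$, and all losses that are convex and $G$-Lipschitz in $w$. Then*
$$\sup I_\alpha=\frac{\alpha\beta^2G^2}{2\lambda n},\qquad\sup V_2=\sqrt{e^{\beta^2G^2/(\lambda n)}-1}.$$

*(b) Consider all problems in which $\ell(w,Z)-L_\mu(w)$ is $\sigma^2$-subgaussian for every $w$ and $\pi(e^{-\beta L_\mu})<\infty$. If $s=\beta\sigma/n$ satisfies $\alpha s\le1/6$, then*
$$(1-\alpha^2s^2)\,\frac{\alpha\beta^2\sigma^2}{2n}\le\sup I_\alpha\le(1+32\alpha s)\,\frac{\alpha\beta^2\sigma^2}{2n}.$$

*Proof sketch.* In (a), tilting preserves strong log-concavity, and the Poincaré inequality gives (4) with $b=0$. In (b), we take $c=1$ and bound the remainder $b$ by averaging over $Z$. Lemma 1 supplies both lower bounds. See Appendix B.3.

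## 5 Limits of Adaptive Density Stability

An algorithm satisfies ADS with parameter $\gamma$ if $|p(w|S)-p(w|S')|\le\gamma\,p(w)$ for all $w$ and all $S,S'$ differing in one sample. Estimate (1) first bounds $\gamma$ and then bounds $V_2$ in terms of $\gamma$. Improving these two steps cannot remove the exponential factor.

**Proposition 1.** *(a) The least ADS parameter valid for all Gibbs posteriors with losses in $[0,M]$ is*
$$\gamma^*=e^{2\beta M}\big(1-e^{-2\beta M/n}\big).$$
*(b) For every $n$ and every $\gamma\ge1$, some algorithm with ADS parameter $\gamma$ has $V_2=\sqrt{\lfloor\gamma\rfloor-1}$.*

The proof is in Appendix C. The parameter obtained by MMY exceeds $\gamma^*$ only by the factor $e^{2\beta M/n}$.

At $\beta M=\log n$, we have $\gamma^*\sim2n\log n$. Any bound on $V_2$ that depends only on $\gamma^*$ and $n$ is then at least of order $\sqrt{n\log n}$, which makes the generalization bound vacuous. The true worst-case $V_2$ at this temperature is asymptotic to $(\log n)/(2\sqrt n)$.

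## 6 High-Probability Bounds with Optimal Constants

Let $f(w,z)\in[0,1]$ be an evaluation loss, possibly different from the training loss $\ell$. Denote its empirical and population risks by $F_S$ and $F_\mu$. Let $\mathrm{kl}_+(x\|y)$ be the binary relative entropy when $x<y$, and zero otherwise.

**Theorem 4 (A single Gibbs draw).** *Put $a=\beta M/\sqrt{8n}$ in the setting of Theorem 2, or $a=\beta G/\sqrt{2\lambda n}$ in that of Theorem 3(a). For $\delta\in(0,1)$, with probability at least $1-\delta$ over $(S,W)$,*
$$\mathrm{kl}_+\big(F_S(W)\,\|\,F_\mu(W)\big)\le\frac1n\Big(a+\sqrt{\log(1/\delta)}\Big)^2.\tag{5}$$
*In particular, if $\ell\in[0,1]$, then with probability at least $1-\delta$,*
$$L_\mu(W)-L_S(W)\le\frac\beta{4n}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{6}$$
*If (6) holds for all such problems with right side $c_1\beta/n+c_2\sqrt{\log(1/\delta)/n}+c_3/\sqrt n$, for absolute constants $c_i$, then $c_1\ge1/4$ and $c_2\ge1/\sqrt2$.*

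The proof is in Appendix D. Compared with (2), inequality (5) halves the temperature term and removes $\sqrt n$ from the logarithm.

The convex case covers logistic regression with features of norm at most $G$ and prior $\mathcal N(0,\lambda^{-1}I)$. In every dimension, the $0$–$1$ gap of one posterior draw is at most $\beta G/(2n\sqrt\lambda)+\sqrt{\log(1/\delta)/(2n)}$ with probability $1-\delta$.

## 7 Conclusion and Limitations

The factor $e^{2\beta M}$ in (1) is a property of ADS. The worst-case $V_2$ of a Gibbs posterior stays bounded for $\beta M=O(\sqrt n)$, and at every temperature it is approached by a prior that labels points independently.

**Limitations.** The formula for $V_\alpha$ is exact only at $\alpha=2$. At other orders it is $I_\alpha$ that we determine exactly. For bounded losses and $\beta\ll n$, the gain over privacy-based arguments is a factor of four in the information and two in the temperature term, so the rate in $n$ is unchanged. The proof relies on an energy that is additive over samples, and it does not cover Maurer's general Hamiltonians. The extremal problems need a large hypothesis space, and a particular model may have much smaller dependence.

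## A Proofs for Section 3

### A.1 Proof of Theorem 1

Keep the factors $k_z$ fixed while the number of samples varies. For $\rho\in\mathcal P$ and $T=(Z_1,\dots,Z_m)$, let $\rho_T$ be the density proportional to $\rho\prod_{i\le m}k_{Z_i}$. It belongs to $\mathcal P$ almost surely. Define
$$u_m^\rho(w)=\big(\mathbb E_T\,\rho_T(w)^\alpha\big)^{1/\alpha},\qquad\Phi_m=\sup_{\rho\in\mathcal P}\int u_m^\rho\,dw .$$
Then $\Phi_0=1$. We show that $\Phi_{m+1}\le(b+c)^{1/\alpha}\Phi_m$.

Let $Z\sim\mu$ be independent of $T$, and put $\rho^Z=\rho k_Z^\alpha/\rho(k_Z^\alpha)$. This density is almost surely in $\mathcal P$ and does not depend on $T$. Almost surely,
$$\rho_{(T,Z)}=\frac{\rho_T\,k_Z}{\rho_T(k_Z)},\qquad(\rho^Z)_T=\frac{\rho_T\,k_Z^\alpha}{\rho_T(k_Z^\alpha)} .$$
The second identity holds because both sides are probability densities proportional to $\rho k_Z^\alpha\prod_{i\le m}k_{Z_i}$.

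Apply (4) to $\rho_T$ and multiply by $\rho_T(w)^\alpha$:
$$\mathbb E_Z\,\rho_{(T,Z)}(w)^\alpha\le b\,\rho_T(w)^\alpha+c\,\mathbb E_Z\big[\rho_T(w)^{\alpha-1}(\rho^Z)_T(w)\big].$$
Now average over $T$. For fixed $Z$, Hölder's inequality gives
$$\mathbb E_T\big[\rho_T(w)^{\alpha-1}(\rho^Z)_T(w)\big]\le u_m^\rho(w)^{\alpha-1}\,u_m^{\rho^Z}(w).$$
Therefore, pointwise in $w$,
$$u_{m+1}^\rho\le(u_m^\rho)^{1-1/\alpha}\big(b\,u_m^\rho+c\,\mathbb E_Zu_m^{\rho^Z}\big)^{1/\alpha}.$$
Integrating over $w$, Hölder's inequality and Tonelli's theorem yield
$$\int u_{m+1}^\rho\,dw\le\Phi_m^{1-1/\alpha}\big((b+c)\Phi_m\big)^{1/\alpha}=(b+c)^{1/\alpha}\Phi_m .$$
Hence $N_\alpha\le\Phi_n\le(b+c)^{n/\alpha}$, which is the claim. ∎

### A.2 Proof of Lemma 1

Take densities with respect to $\pi$. Put $y(x)=e^{-\eta x}/\mathbb Ee^{-\eta X}$ and $R(w,S)=\prod_iy(w_{Z_i})$. If $m_z$ is the multiplicity of $z$ in $S$, then
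$$p(w|S)=\frac{R(w,S)}{\prod_z\mathbb EY^{m_z}} .$$
The denominator is at least $1$ by Jensen's inequality. It equals $1$ outside the event $C$ that $S$ contains a repetition, and $\Pr(C)\le n^2/K$.

Fix a real $j\ge1$. For every $S$, Hölder's inequality gives $\int R^j\,d\pi\le\mathbb EY^{jn}$. Since $0\le R^j-p^j\le R^j\mathbf 1_C$,
$$\int\mathbb E_S\big|R(w,S)^j-p(w|S)^j\big|\,d\pi\le\frac{n^2}K\,\mathbb EY^{jn}\longrightarrow0 .$$
By the law of large numbers,
$$\mathbb E_SR(w,S)^j=\Big(\frac1K\sum_{z}y(w_z)^j\Big)^n\longrightarrow(\mathbb EY^j)^n$$
in $\pi$-probability. Thus $\mathbb E_S\,p(w|S)^j$ has the same limit in probability. Apply Fatou's lemma to
$$N_\alpha=\int\big(\mathbb E_S\,p(w|S)^\alpha\big)^{1/\alpha}d\pi,\qquad V_2=\int\sqrt{\mathbb E_S\,p(w|S)^2-\big(\mathbb E_S\,p(w|S)\big)^2}\,d\pi,$$
and use $\mathbb EY=1$. ∎

## B Proofs for Section 4

If $\psi$ is twice continuously differentiable and $\psi(0)=0$, Taylor's formula gives
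$$\psi(\alpha)-\alpha\psi(1)=\int_0^\alpha\omega(t)\psi''(t)\,dt,\qquad\omega(t)=\min\{(\alpha-1)t,\ \alpha-t\}.\tag{7}$$
The weight $\omega$ is nonnegative and has integral $\alpha(\alpha-1)/2$. When $\psi(t)=\log\rho(e^{t\xi})$, the derivative $\psi''(t)$ is the variance of $\xi$ under the density proportional to $\rho e^{t\xi}$.

### B.1 Proofs of Theorem 2 and Remark 1

Let $A$ be a random variable in $[1,e^\varepsilon]$, and write its mean as $1-\theta+\theta e^\varepsilon$. Bounding $x^\alpha$ by its chord gives $\mathbb EA^\alpha\le1-\theta+\theta e^{\alpha\varepsilon}$. By scaling,
$$\mathbb EA^\alpha\le\kappa_\alpha(\varepsilon)(\mathbb EA)^\alpha\quad\text{whenever }A\ge0\text{ and }\sup A\le e^\varepsilon\inf A.\tag{8}$$

**The value of $I_\alpha$.** Let $\varepsilon=\beta M/n$, and let $\mathcal P$ contain all densities. By (8), condition (4) holds with $b=0$ and $c=\kappa_\alpha(\varepsilon)$. Theorem 1 gives the upper bound.

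For the lower bound, use Lemma 1 with $\Pr(X=0)=\theta$ and $\Pr(X=M)=1-\theta$, where $\theta$ attains the maximum defining $\kappa_\alpha(\varepsilon)$. Then $\mathbb EY^\alpha=\kappa_\alpha(\varepsilon)$.

**The value of $V_2$.** With $x=1-\theta+\theta e^\varepsilon$, the ratio defining $\kappa_2$ equals $((1+e^\varepsilon)x-e^\varepsilon)/x^2$. Its maximum occurs at $x=2e^\varepsilon/(1+e^\varepsilon)$ and equals $\cosh^2(\varepsilon/2)$. The upper bound now follows from (3), and the lower bound from Lemma 1.

**Estimates for $\kappa_\alpha$.** The function $\psi(t)=\log(1-\theta+\theta e^{t\varepsilon})$ satisfies $\psi''\le\varepsilon^2/4$. At $\theta=1/2$ it satisfies $\psi''(t)=\frac{\varepsilon^2}4\big(1-\tanh^2(t\varepsilon/2)\big)$. Hence (7) gives
$$\Big(1-\frac{\alpha^2\varepsilon^2}4\Big)\frac{\alpha(\alpha-1)\varepsilon^2}8\le\log\kappa_\alpha(\varepsilon)\le\frac{\alpha(\alpha-1)\varepsilon^2}8.\tag{9}$$
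This completes the proof of Theorem 2.

**Remark 1.** For an $\varepsilon$-private algorithm, changing one sample changes $p(w|S)$ by a factor of at most $e^\varepsilon$. Averaging over other samples preserves this property. Applying (8) one sample at a time gives $\mathbb E\,p(w|S)^\alpha\le\kappa_\alpha(\varepsilon)^np(w)^\alpha$, so $N_\alpha\le\kappa_\alpha(\varepsilon)^{n/\alpha}$.

For equality, take uniform data on $\mathbb R/\mathbb Z$ and release each sample plus independent noise. Let the noise density be proportional to $e^\varepsilon$ on an arc of the maximizing length $\theta$, and to $1$ elsewhere. ∎

### B.2 Proof of Corollary 1

By (9), $\sup N_\alpha=n^{(\alpha-1)r^2/8+o(1)}$. This tends to infinity, so (3) gives the same expression for $\sup V_\alpha$.

Hoeffding's inequality bounds the loss factor in $B_\alpha$ by $C_\alpha n^{-1/2}$. Conversely, the extremal product model with even $K$ contains a hypothesis with loss $1$ on exactly half of the points. Its loss factor is at least $\mathbb E|\mathrm{Bin}(n,\frac12)/n-\frac12|$, which is of order $n^{-1/2}$. ∎

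### B.3 Proof of Theorem 3

**Part (a).** Let $\mathcal P$ be the family of $\lambda$-strongly log-concave densities. It is closed under tilting by $k_z^t$ for every $t\ge0$, because the loss is convex and Lipschitz. Under any density in $\mathcal P$, a $G$-Lipschitz function has variance at most $G^2/\lambda$ (Brascamp and Lieb, 1976).

Applying (7) to $\psi(t)=\log\rho(k_z^t)$ gives
$$\log\frac{\rho(k_z^\alpha)}{\rho(k_z)^\alpha}\le\frac{\alpha(\alpha-1)\eta^2G^2}{2\lambda}.$$
Theorem 1 and (3) give the upper bounds.

For the lower bounds, take $\pi=\mathcal N(0,\lambda^{-1}I_K)$ and $\ell(w,z)=Gw_z$, with $z$ uniform on $\{1,\dots,K\}$. After rescaling $w$, this is the product model with $X\sim\mathcal N(0,G^2/\lambda)$. Here $\log\mathbb EY^\alpha=\alpha(\alpha-1)\eta^2G^2/(2\lambda)$, so Lemma 1 matches both upper bounds.

**Part (b).** As in the localization of Catoni (2007), replace the prior by the density proportional to $\pi e^{-\beta L_\mu}$, and replace the loss by $\ell-L_\mu$. The posterior is unchanged. Now $k_Z(w)=e^{\xi_w}$, where each $\xi_w=\xi_w(Z)$ is centered and $s^2$-subgaussian.

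Let $\mathcal P$ contain all densities, and fix $\rho\in\mathcal P$. Since $\mathbb E_Z\,\rho(e^{t\xi})\le e^{t^2s^2/2}$, the function $\psi(t)=\log\rho(e^{t\xi})$ is almost surely finite for all $t$. In particular, $\mathcal P$ is closed under tilting.

Put $\bar\xi=\rho(\xi)$. By Jensen's inequality, $\bar\xi$ is centered and $s^2$-subgaussian, and $\psi(t)\ge t\bar\xi$. Consequently,
$$\psi''(t)\le\int\xi_v^2\,e^{t(\xi_v-\bar\xi)}\rho(v)\,dv .$$
Let $D=\psi(\alpha)-\alpha\psi(1)\ge0$. Then
$$\frac{k_Z(w)^\alpha}{\rho(k_Z)^\alpha}-\frac{k_Z(w)^\alpha}{\rho(k_Z^\alpha)}=e^{\alpha\xi_w-\alpha\psi(1)}\big(1-e^{-D}\big)\le e^{\alpha(\xi_w-\bar\xi)}D .$$
By (7), the expectation of the right side is at most
$$\frac{\alpha(\alpha-1)}2\sup_{v,\ 0\le t\le\alpha}\mathbb E\big[\xi_v^2e^{H}\big],\qquad H=\alpha(\xi_w-\bar\xi)+t(\xi_v-\bar\xi).$$

The variable $H$ is centered, and it is $(4\alpha s)^2$-subgaussian by Hölder's inequality. Using $\mathbb Ee^H\ge1$ and $\alpha s\le1/6$,
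$$\mathbb E(e^H-1)^2\le e^{32\alpha^2s^2}-1\le64\alpha^2s^2 .$$
Integrating the subgaussian tail gives $\mathbb E\xi_v^4\le16s^4$, and also $\mathbb E\xi_v^2\le s^2$. By Cauchy–Schwarz,
$$\mathbb E[\xi_v^2e^H]\le s^2+4s^2\cdot8\alpha s .$$
Thus (4) holds with $c=1$ and $b=\frac12\alpha(\alpha-1)s^2(1+32\alpha s)$. Theorem 1 and $\log(1+b)\le b$ give the upper bound.

Losses in $[0,2\sigma]$ are $\sigma^2$-subgaussian after centering. The lower bound therefore follows from Theorem 2 and (9) with $\varepsilon=2s$. ∎

## C Proof of Proposition 1

**Part (a).** Let $\varepsilon=\beta M/n$. Changing one sample changes both the numerator of the posterior and the partition function by a factor of at most $e^\varepsilon$. Hence
$$|p(w|S)-p(w|S')|\le(1-e^{-2\varepsilon})\max\{p(w|S),p(w|S')\}.$$
As in MMY, changing all $n$ samples and averaging gives $p(w|S)\le e^{2n\varepsilon}p(w)$. So $\gamma^*$ is a valid parameter.

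For the converse, take $\mathcal W=\mathcal Z=\{0,1\}$, $\ell(w,z)=M\mathbf 1\{w\ne z\}$ and $\pi(1)=\mu(1)=\tau$. If $S$ contains $j$ ones, then as $\tau\downarrow0$,
$$p(1|S)\sim\tau e^{\varepsilon(2j-n)},\qquad p(1)\sim\tau e^{-\varepsilon n}.$$
Neighboring samples with $j=n$ and $j=n-1$ give $|p(1|S)-p(1|S')|/p(1)\to\gamma^*$.

**Part (b).** Put $J=\lfloor\gamma\rfloor$, let $\mu$ be uniform on $\mathbb Z/J\mathbb Z$, and output $W=\sum_iZ_i$. Then $p(w)=1/J$ and $|p(w|S)-p(w|S')|\le1\le\gamma\,p(w)$. Also
$$V_2=J\sqrt{J^{-1}(1-J^{-1})}=\sqrt{J-1}.\qquad∎$$

## D Proof of Theorem 4

**Upper bounds.** In both settings, $I_\alpha\le\alpha a^2$ for every $\alpha>1$. Equivalently, $N_\alpha\le e^{(\alpha-1)a^2}$. Put $x=a+\sqrt{\log(1/\delta)}$ and
$$E_w=\{S:\ n\,\mathrm{kl}_+(F_S(w)\|F_\mu(w))>x^2\}.$$
The Chernoff–Hoeffding inequality gives $\Pr(E_w)\le e^{-x^2}$ for each fixed $w$. By Hölder's inequality,
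$$\Pr(S\in E_W)=\int\mathbb E\big[p(w|S)\mathbf 1_{E_w}\big]\,dw\le\exp\big((\alpha-1)a^2-(1-1/\alpha)x^2\big).$$
At $\alpha=x/a>1$, the right side equals $e^{-(x-a)^2}=\delta$. This proves (5), and Pinsker's inequality gives (6).

**Optimality.** Fix $r>0$. Use the product model with $\nu$ uniform on $\{0,1\}$, $K=n^3$ and $\beta=r\sqrt n$. With probability at least $1-1/n$, the sample has no repetitions.

Given such a sample, the coordinates of $W$ are independent Bernoulli variables. The $n$ sampled coordinates have mean
$$\frac1{1+e^\eta}=\frac12-\frac r{4\sqrt n}+O(n^{-3/2}),$$
and the others have mean $\frac12$. Therefore $\sqrt n\,(L_\mu(W)-\frac12)\to0$ in probability, and the central limit theorem gives
$$\sqrt n\,\big(L_\mu(W)-L_S(W)\big)\Longrightarrow\mathcal N(r/4,\,1/4).$$

Let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. A universally valid bound of the stated form must satisfy
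$$c_1r+c_2\sqrt{\log(1/\delta)}+c_3\ge\frac r4+\frac{z_\delta}2$$
for all $r$ and $\delta$. Letting $r\to\infty$ gives $c_1\ge1/4$. Letting $\delta\downarrow0$ and using $z_\delta\sim\sqrt{2\log(1/\delta)}$ gives $c_2\ge1/\sqrt2$. ∎
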